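# The lifetime of gradient descent in the space of measures: Iterated scores and a characterization of the Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask from which initial data Wasserstein gradient descent on relative entropy can be run forever along minimizing geodesics. For a Gaussian target $\mathcal N(m,\Sigma)$ on $\mathbb R^n$, we show that only Gaussian data have this property when the step size is at least $\lambda_{\max}(\Sigma)$, and that non-Gaussian examples exist for every smaller step size. For an isotropic target at the threshold, one step replaces a measure by the law of its score. We prove that if $k\ge 5\log n+19$ successive laws in this iteration are log-concave, then the first is within $O(n^74^{-k})$ of a Gaussian in Fisher information. The base $4$ is optimal. It follows that repeatedly inverting the moment measure map drives every nondegenerate centered measure to the Gaussian family at this rate. The main tool is a dimension-free inequality showing that passing to the score amplifies non-Gaussianity.

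## 1 Introduction

We ask how long gradient descent can run in the space of measures. Relative entropy with respect to a target $\nu$ has the Fokker–Planck equation as its Wasserstein gradient flow (Jordan et al., 1998). Wibisono (2018, §3.1.3) considers the corresponding gradient descent, or *forward method*:
$$\rho_{k+1}=\Big(I-\epsilon\nabla\log\frac{\rho_k}{\nu}\Big)_\#\rho_k. \tag{1}$$
This step follows a minimizing geodesic when the map in (1) is the gradient of a convex function, a condition that has to hold anew at every iteration. The only solutions exhibited in that paper have a Gaussian target and Gaussian data. This suggests a question:

> *Are Gaussian data just the case in which the forward method is easy to solve, or the **only** case in which it can be continued forever?*

Xu and Li (2024, 2025) show that the forward method can break down. They give examples in which the map folds, and they observe that each step consumes two derivatives, so data of finite smoothness eventually fail. This does not identify the data that survive, since smoothness alone gives no obstruction for $C^\infty$ or analytic densities.

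We answer the question for every Gaussian target, step size and dimension. Gaussian data are the only survivors if and only if $\epsilon\ge\lambda_{\max}(\Sigma)$; see Theorem 1.

The most interesting case is the threshold. For the standard Gaussian target and $\epsilon=1$, the usual inverse-smoothness step size, (1) becomes
$$e^{-u}\;\longmapsto\;(\nabla u)_\#e^{-u}.$$
We call $\nabla u$ the score. The step is allowed when $u$ is convex, and its output is the *moment measure* of Cordero-Erausquin and Klartag (2015). Fathi (2019) notes that the standard Gaussian is the only fixed point of this map. Estimates relating a density to its moment measure appear in Klartag (2014), Kolesnikov and Kosov (2018), Chen and Klartag (2026), and the preprint arXiv:2612.50034. These works concern a single application of the map.

We study its iterates, and show that the Gaussians are the only measures that stay log-concave forever. Every other measure fails after a number of steps logarithmic in its distance from the Gaussians, and we find the sharp leading constant; see Theorem 2. To our knowledge, both the characterization and the rate are new. The problem resembles the iteration of the Ricci operator in Kähler geometry (Rubinstein, 2008), although the maps differ.

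Our proof starts from the twice-differentiated Monge–Ampère equation, as in Klartag (2014). From Chen and Klartag (2026) we borrow the idea of applying the Brascamp–Lieb inequality to each entry of the Hessian. The new step is to use this to compare the Hessians of two consecutive iterates, in a form that can be iterated. Three powers of the Hessian combine to give exactly the factor $4$.

## 2 The forward method for a Gaussian target

### 2.1 Lifetime

Let $\nu=\mathcal N(m,\Sigma)$ and $\epsilon>0$. We call a probability measure *admissible* if it has finite second moment and a positive density $\rho=e^{-u}$ on $\mathbb R^n$ for which $\frac12\|x\|^2-\epsilon\log\frac\rho\nu$ is convex. This is the condition under which Wibisono (2018) identifies (1) with the exponential map. The *lifetime* of $\rho_0$ is
$$N(\rho_0)=\sup\{N:\rho_0,\dots,\rho_{N-1}\text{ are admissible}\}.$$

After translating by $m$, rotating, and rescaling space by $\sqrt\epsilon$, the step (1) reads
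$$\mathsf F(e^{-u})=(\nabla u-Cx)_\#e^{-u},\qquad C=\epsilon\Sigma^{-1}-I, \tag{2}$$
with $C$ diagonal. Admissibility means that $u-\frac12\langle x,Cx\rangle$ is convex. We have $C\succeq0$ exactly when $\epsilon\ge\lambda_{\max}(\Sigma)$, and then admissible measures are log-concave. In that case $\mathsf F$ preserves mean zero, and translating $\rho$ only translates $\mathsf F(\rho)$. So we may take all iterates to be centered.

### 2.2 A threshold in the step size

Our first result settles the question above; see Appendix A.3 for the proof.

**Theorem 1.** *Let $\nu=\mathcal N(m,\Sigma)$ on $\mathbb R^n$.*

1. *Suppose $\epsilon\ge\lambda_{\max}(\Sigma)$. Then $N(\rho_0)=\infty$ if and only if $\rho_0$ is a Gaussian whose covariance $\Sigma_0\succ0$ satisfies $\Sigma_0z=\Sigma z$ for all $z\perp\ker(\Sigma-\epsilon I)$.*
2. *Suppose $\epsilon<\lambda_{\max}(\Sigma)$. Then some smooth non-Gaussian $\rho_0$ has $N(\rho_0)=\infty$.*

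The example in part 2 becomes exactly Gaussian after one step.

### 2.3 The forward method as iteration of the score

Now let $\Sigma=\epsilon I$, so that $C=0$ and $\mathsf F(\rho)$ is the law of the score. We measure non-Gaussianity by the standardized Fisher information
$$J_*(\rho)=\operatorname{Tr}\big(\operatorname{Cov}(\rho)\,\mathbb E_\rho[\nabla u\nabla u^\top]\big)-n.$$
It is affine invariant. By the Gaussian logarithmic Sobolev inequality, it is at least twice the relative entropy of $\rho$ from the Gaussian with the same mean and covariance.

**Example 1 (Near a Gaussian).** We have $\mathsf F(\mathcal N(0,S))=\mathcal N(0,S^{-1})$. On the line, perturb $u=x^2/2$ by the Hermite polynomial of degree $j$. Formally, $\mathsf F$ multiplies the perturbation by $1-j$. The first non-Gaussian mode is $j=3$, which suggests that $J_*$ grows by a factor of at least $4$ per step.

The next theorem shows that this rate holds globally; see Appendix A.1.

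**Theorem 2.** *Let $C=0$.*

1. *If $\ell\ge1$ is an integer and $N(\rho)\ge\ell+5\log n+18$, then $J_*(\rho)\le4^{-\ell}$.*
2. *There is a universal $c>0$ such that, for all $n,k\ge1$, some $\rho$ on $\mathbb R^n$ has $N(\rho)\ge k$ and $J_*(\rho)\ge cn4^{-k}$.*

Thus the base $4$ cannot be improved, and a term of order $\log n$ is needed.

We can also read the iteration backward. Let $\mu_0$ be a centered probability measure with finite first moment, not supported in a hyperplane. By Cordero-Erausquin and Klartag (2015), $\mu_0=(\nabla u)_\#e^{-u}$ for an essentially continuous convex $u:\mathbb R^n\to\mathbb R\cup\{\infty\}$, unique up to translation. Let $\mu_1$ be the centered translate of $e^{-u}$, and define $\mu_2,\mu_3,\dots$ in the same way.

**Corollary 3.** *For every such $\mu_0$ and all integers $\ell\ge1$ and $j\ge\ell+5\log n+18$, the relative entropy of $\mu_j$ from $\mathcal N(0,\operatorname{Cov}\mu_j)$ is at most $\frac12 4^{-\ell}$.*

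The bound does not depend on $\mu_0$; see Appendix A.2.

## 3 Growth of non-Gaussianity along the forward method

We now state the lemmas behind these results. Their proofs are in Appendix B, and Appendix C lists the standard facts we use.

### 3.1 Reduction to regular densities

Let $C\succeq0$. A *chain* is a finite sequence of centered admissible measures with $\rho_{k+1}=\mathsf F(\rho_k)$. A centered density $e^{-u}$ is *regular* if $u$ is smooth and $\alpha I\preceq\nabla^2u\preceq\beta I$ for some $\alpha,\beta>0$. A *regular chain* is a finite sequence of regular densities with $\rho_{k+1}=\mathsf F(\rho_k)$, in which all but possibly the last are admissible.

**Lemma 4.** *If $\rho$ is centered and admissible and $\mathsf F(\rho)$ has a log-concave density, then $\lambda_{\max}(\operatorname{Cov}\rho\cdot\operatorname{Cov}\mathsf F(\rho))\le256n^2$.*

For $c\ge0$ and $t>0$, let $r_c(t)=c+p$, where $p$ is the positive root of $tp^2=p+c$. This is decreasing in $t$. For diagonal $D\succ0$, let $r(D)$ be the diagonal matrix with entries $r_{C_{ii}}(D_{ii})$.

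**Lemma 5.**

1. *Let $e^{-v}$ be regular, with $D_-\preceq\nabla^2v\preceq D_+$ for diagonal $D_\pm\succ0$. Then $e^{-v}=\mathsf F(e^{-u})$ for a regular admissible $e^{-u}$ with $r(D_+)\preceq\nabla^2u\preceq r(D_-)$.*
2. *Every chain is a termwise weak limit of regular chains obtained by applying part 1 repeatedly.*

### 3.2 Comparing consecutive Hessians

In the rest of this section $C=0$, and both $\rho=e^{-u}$ and $\rho'=\mathsf F(\rho)=e^{-v}$ are regular. For $X\sim\rho$, put
$$U=\nabla^2u(X),\qquad V=\nabla^2v(\nabla u(X)),\qquad A=\mathbb E[U],\qquad B=\mathbb E[U^{-1}].$$
The corresponding matrices for $\rho'$ are $A'=\mathbb E[V]$ and $B'=\mathbb E[V^{-1}]$. For a random matrix $Z$, write $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|_{\rm HS}^2$.

**Lemma 6.** *We have $A=\operatorname{Cov}\rho'\preceq B'$ and $\operatorname{Cov}\rho\preceq B\preceq A'$. Moreover,*
$$\mathbb E\operatorname{Tr}(V-U^{-1})\ge4\operatorname{Var}U^{-1/2}, \tag{3}$$
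$$\mathbb E\operatorname{Tr}(U-VU^2)\ge4\operatorname{Var}U^{1/2}, \tag{4}$$
$$\mathbb E\operatorname{Tr}(U^2-VU^3)\ge2\operatorname{Var}U. \tag{5}$$

Inequality (5) is the computation behind the Hessian bound of Chen and Klartag (2026), with the term in $V$ retained.

### 3.3 A dimension-free rate

Since $B\succeq A^{-1}$, the eigenvalues of $AB$ have the form $(1+t_i)^2$ with $t_i\ge0$. We measure the gap between the arithmetic and harmonic means of the Hessian by
$$G(\rho)=2\sum_it_i,\qquad \bar G(\rho)=\operatorname{Tr}(A+B)-2n.$$
The numbers $1+t_i$ are the singular values of $A^{1/2}B^{1/2}$, so $G\le\bar G$. Lemma 6 gives
$$J_*(\rho)\le\operatorname{Tr}(AB)-n\le G+\tfrac14G^2. \tag{6}$$

Pushing $\rho$ forward by an invertible matrix $T$ pushes $\rho'$ forward by $T^{-\top}$, and replaces $(A,B)$ by $(T^{-\top}AT^{-1},TBT^\top)$. This leaves $G$ unchanged. We can always choose $T$ so that $A=B$, and then $A\succeq I$ and $G=\bar G$.

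**Lemma 7.** *In every dimension,*
$$G(\rho)\le\min\Big\{\tfrac23G(\rho'),\ \tfrac13G(\rho')+\tfrac16G(\rho')^2\Big\}.$$

So $G$ grows geometrically along the forward method, while Lemma 4 bounds it as long as the method can continue.

### 3.4 The sharp rate

To reach the factor $4$ we use a second functional:
$$\Lambda(\rho)=\mathbb E\operatorname{Tr}\big(U+2U^{-1/2}-3I\big).$$

**Lemma 8.** *We have $0\le\Lambda\le\bar G$. If $A\succeq I$ and $B\succeq I$, then*
$$\Lambda(\rho')\ge\max\{4\Lambda(\rho),\,2\bar G(\rho)\}-3\bar G(\rho)^2.$$

## 4 Discussion and future work

For a Gaussian target, we have found the exact range of step sizes in which Gaussian data are the only global solutions of the forward method. At the threshold for an isotropic target, we have also found how long other data can last.

Below the threshold we prove existence of non-Gaussian global solutions, but we do not classify them. We also make no claim about non-Gaussian targets, or about continuing (1) after its map ceases to be monotone. Finally, the two parts of Theorem 2 differ in the coefficient of $\log n$.

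**Question 1.** *For $C=0$ and $N(\rho)$ above a universal constant, is $J_*(\rho)=O(n4^{-N(\rho)})$?*

## Appendix A. Details for §2

### A.1 Proof of Theorem 2 (Sharp lifetime)

**Upper bound.** Take a chain $\rho_0,\dots,\rho_K$ with $K+1\ge\ell+5\log n+18$. The quantity $J_*(\rho_0)=\operatorname{Tr}(\operatorname{Cov}\rho_0\operatorname{Cov}\rho_1)-n$ is continuous under weak convergence of log-concave measures. By Lemma 5 we may therefore assume that the chain is regular. A subscript $k$ refers to $\rho_k$.

Lemma 6 gives $A_{K-2}=\operatorname{Cov}\rho_{K-1}$ and $B_{K-2}\preceq A_{K-1}=\operatorname{Cov}\rho_K$. So $G_{K-2}\le32n^2$ by Lemma 4. Since
$$K-2-\ell\ge5\log n+15\ge\log_{3/2}(320n^2),$$
the first bound of Lemma 7 gives $G_\ell\le\frac1{10}$. The second bound then gives $G_k\le\frac1{10}(0.35)^{\ell-k}$ for $k\le\ell$.

Choose coordinates in which $A_0=B_0\succeq I$. By Lemma 6 and induction, $A_k,B_k\succeq I$ for all $k$. Hence $\operatorname{Tr}[(A_k-I)(B_k-I)]\ge0$, and (6) yields
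$$\bar G_k\le\operatorname{Tr}(A_kB_k)-n\le\tfrac19(0.35)^{\ell-k}\qquad(k\le\ell).$$
Lemma 8 gives $\Lambda_1\ge2G_0-3G_0^2\ge G_0$ and $\Lambda_k\le\frac14\Lambda_{k+1}+\frac34\bar G_k^2$. Therefore
$$G_0\le4^{1-\ell}\bar G_\ell+3\sum_{k=1}^{\ell-1}4^{-k}\bar G_k^2\le4^{-\ell}\Big(\frac49+\frac1{27}\sum_{j\ge1}0.49^j\Big)\le\frac12\,4^{-\ell}.$$
By (6), $J_*(\rho_0)\le4^{-\ell}$.

**Lower bound.** The map $\mathsf F$ acts on products factor by factor, and $J_*$ is additive. So it suffices to take $n=1$. Implied constants below are universal.

Let $\mu_0$ be the centered translate of the density proportional to $\exp(-y^2/2-\delta\sin y)$, with $\delta>0$ small. Its Hessian lies in $[1-\delta,1+\delta]$, so $G(\mu_0)=O(\delta^2)$. With $Z\sim\mathcal N(0,1)$, its skewness is
$$s_0=-\delta\,\mathbb E[(Z^3-3Z)\sin Z]+O(\delta^2)=\delta e^{-1/2}+O(\delta^2).$$
Lemma 5 provides regular $\mu_j$ with $\mathsf F(\mu_{j+1})=\mu_j$, so $N(\mu_j)\ge j$. By Lemma 7 and (6), $\eta_j:=J_*(\mu_j)=O(\delta^2\,0.35^j)$. Let $s_j$ be the skewness of $\mu_j$.

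Let $X\sim\mu_{j+1}$ have score $Y\sim\mu_j$, and rescale so that $\mathbb EY^2=1$. Integration by parts gives $\mathbb E[XY]=1$ and $\mathbb E[X^2Y]=0$. Thus $\mathbb E(X-Y)^2=\mathbb EX^2-1=\eta_{j+1}$. Now take expectations in the identity
$$X^3+\tfrac12Y^3-\tfrac32X^2Y=(X-Y)^2\big(X+\tfrac12Y\big).$$
By Hölder's inequality and the moment bounds for log-concave laws,
$$\big|\mathbb EX^3+\tfrac12\mathbb EY^3\big|\le\eta_{j+1}^{9/10}\,\mathbb E\big[(X-Y)^2|X+\tfrac12Y|^{10}\big]^{1/10}=O(\eta_{j+1}^{9/10}).$$
Since $\mathbb EX^3=s_{j+1}+O(\eta_{j+1})$, we get $s_{j+1}+\frac12s_j=O(\delta^{9/5}\,0.35^{9j/10})$. Because $2\cdot0.35^{9/10}<1$, summation gives
$$(-2)^js_j=s_0+O(\delta^{9/5})\quad\text{uniformly in }j.$$
Fix $\delta$ small enough that $|s_j|\ge\frac\delta2 2^{-j}$ for all $j$. Finally, $\mathbb EX^3=\mathbb E[X^2(X-Y)]=O(\eta_{j+1}^{1/2})$. Hence $\eta_j\ge c4^{-j}$ for $j\ge1$. $\square$

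### A.2 Proof of Corollary 3 (Inverse iteration)

We use the continuity theorem of Klartag (2014, §2). It says that if moment measures converge weakly, together with their first absolute moments, to a moment measure, then the corresponding densities $e^{-u}$ converge almost everywhere after suitable translations.

Approximate the log-concave measure $\mu_1$ by regular densities, as in Appendix B.2, and apply Lemma 5(1) $j-1$ times. By the continuity theorem and fact (F1), the resulting regular chains converge termwise to $\mu_j,\dots,\mu_1$, with all moments. Their first terms have $J_*\le4^{-\ell}$ by Theorem 2. The logarithmic Sobolev inequality and lower semicontinuity of relative entropy give the claim. $\square$

### A.3 Proof of Theorem 1 (Threshold)

**Large step size.** Write $x=(y,z)$ with $y\in\operatorname{range}C$ and $z\in\ker C$, and let $C_1\succ0$ be the block of $C$ acting on $y$. In the coordinates of (2), the Gaussians in the statement have covariance $(I+C_1)^{-1}\oplus S$ with $S\succ0$. They are admissible, and $\mathsf F$ replaces $S$ by $S^{-1}$. So their lifetime is infinite.

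Conversely, suppose $\rho_0=e^{-u_0}$ is centered and has infinite lifetime. For $c>0$, two applications of $r_c$ send $(0,\infty)$ into the invariant interval $[c,r_c(c)]$. In logarithmic coordinates $r_c$ has derivative $-p/(p+2c)$, so it is a strict contraction of that interval. Its fixed point is $1+c$. Thus the iterates of $r_c$ converge to $1+c$ uniformly on $(0,\infty)$.

Fix $\eta>0$ and apply Lemma 5 to a sufficiently long initial chain. The potentials $u$ that approximate $u_0$ then satisfy
$$\nabla^2u\succeq(I+C_1-\eta I)\oplus0,\qquad\nabla^2_{yy}u\preceq I+C_1+\eta I.$$
They converge pointwise to $u_0$ by (F1). Letting $\eta\to0$, we find that $g=u_0-\frac12\langle y,(I+C_1)y\rangle$ is convex on $\mathbb R^n$ and concave in $y$. It is therefore affine in $y$. Its slope in $y$ is independent of $z$, because $\lim_{t\to\infty}g(ty,z)/t$ is independent of $z$ for a finite convex function.

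So $\rho_0$ is the product of $\mathcal N(0,(I+C_1)^{-1})$ and a density in $z$. The map (2) acts on the two factors separately. If $\ker C\neq0$, the second factor has infinite lifetime for $C=0$, and it is Gaussian by Theorem 2.

**Small step size.** Now $C$ has a negative diagonal entry. We start the other coordinates at the target, where they remain. After rescaling, the map in the remaining coordinate is a positive multiple of $x+u'(x)$, and every Gaussian has infinite lifetime. It suffices to find a smooth positive non-Gaussian density with finite variance for which $x+u'(x)$ is increasing and has a Gaussian law.

Let $\gamma$ be the standard Gaussian density, $\sigma=\sqrt5$ and $s=\sigma+1/\sigma$. For $p>0$, consider the system
$$x'(w)=\frac1q,\qquad q'(w)=w(q-s)+x,\qquad x(0)=0,\quad q(0)=p. \tag{7}$$
Here $x$ is odd and $q$ is even. On $[0,W]$ we have $(\log q)'\ge(x-sW)x'$, so $q\ge pe^{-s^2W^2/2}$. Then $x$ is bounded on $[0,W]$, and $q$ solves a linear equation. Hence the solution is global.

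Suppose $x$ maps onto $\mathbb R$, and let $e^{-u}=x_\#\gamma$. Then $e^{-u(x(w))}=q(w)\gamma(w)$, so
$$x+u'(x)=x+wq-q'=sw.$$
This map is increasing and has law $\mathcal N(0,s^2)$, as required. The density $e^{-u}$ is Gaussian only if $x$ is linear, which forces $p\in\{\sigma,1/\sigma\}$.

Call $p\in(0,1/\sigma)$ *escaping* if $q(w)>s$ for some $w>0$. We claim that some $p$ is not escaping.

Put $h(w)=x(w)-\sigma w$, so $h(0)=0$ and $h'(0)>0$. All zeros of $h$ are simple, by uniqueness, since $(\sigma w,1/\sigma)$ solves the differential equations in (7). Once $q>s$ it keeps increasing, and then $h'<1/s-\sigma<0$. So for escaping $p$ there is $W$ with $q(W)>s$ and $h(W)<0$. These conditions persist for nearby $p$ and exclude zeros beyond $W$. The number $Z(p)$ of positive zeros of $h$ is therefore finite and locally constant on the escaping set. If every $p$ escaped, $Z$ would be constant on $(0,1/\sigma)$. The two ends of the interval rule this out.

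- As $p\uparrow1/\sigma$, the function $h/h'(0)$ converges locally uniformly to the solution of the linearized equation $\xi''-w\xi'+5\xi=0$ with $\xi(0)=0$ and $\xi'(0)=1$. This is $(w^5-10w^3+15w)/15$, which changes sign twice on $(0,\infty)$. So $Z(p)\ge2$.
- Let $R=4s$ and $pe^{R^2/2}<1/R$. While $q\le s$ we have $(\log q)'\le xx'$, so $q\le pe^{x^2/2}$. Thus $x'>R$ until $x$ reaches $R$, at some $w_0<1$. On $[w_0,2]$ we have $q'\ge x-sw\ge2s$, so $q(2)>s$. Also $h>0$ on $(0,2]$. Hence $Z(p)=1$.

For a non-escaping $p$ we have $x'\ge1/s$, so $x$ maps onto $\mathbb R$. It remains to check the variance. By (7), $(q\gamma)'=(x-sw)\gamma$. Since $q\le s$, this shows $\int_0^\infty x\gamma<\infty$, so $x(W)\gamma(W)\to0$ along some sequence $W\to\infty$. Multiplying the same identity by $x$ and integrating by parts gives
$$\int_0^Wx^2\gamma\le s\int_0^Wwx\gamma+s\,x(W)\gamma(W).$$
By the Cauchy–Schwarz inequality, $\int_0^\infty x^2\gamma<\infty$. $\square$

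## Appendix B. Details for §3

### B.1 Proof of Lemma 4 (Covariance bound)

Let $\mu=\mathsf F(\rho)$, and let $M(\rho,\mu)$ be the maximum of $\mathbb E\langle X,Y\rangle$ over couplings of $X\sim\rho$ and $Y\sim\mu$. The map in (2) is the gradient of a convex function, so it is optimal, and
$$M(\rho,\mu)=\mathbb E\langle X,\nabla u(X)-CX\rangle\le n.$$
Both $M$ and the eigenvalues in the lemma are invariant under $(X,Y)\mapsto(TX,T^{-\top}Y)$. So we may assume $\operatorname{Cov}\mu=I$. Let $\theta$ be a unit eigenvector of $\operatorname{Cov}\rho$ for its largest eigenvalue $\lambda$.

A log-concave random variable with standard deviation $\tau$ has density at most $1/\tau$. Its mean distance from its median is therefore at least $\tau/4$. Let $\zeta$ be the sign of $\langle\theta,X\rangle$ minus its median, and put $b=\mathbb E[\zeta X]$. Then $\|b\|\ge\langle\theta,b\rangle\ge\sqrt\lambda/4$. Let $\zeta'$ be the sign of $\langle b,Y\rangle$ minus its median.

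Couple $X$ and $Y$ so that $\zeta=\zeta'$ and they are independent given this sign. Since $\mathbb E[X\mid\zeta]=\zeta b$,
$$n\ge\mathbb E\langle X,Y\rangle=\mathbb E[\zeta'\langle b,Y\rangle]\ge\|b\|/4\ge\sqrt\lambda/16.\qquad\square$$

### B.2 Proof of Lemma 5 (Regular approximation)

**Part 1.** Let $\mathcal K$ be the set of functions $u$ with $u(0)=0$, $\nabla u(0)=0$ and $r(D_+)\preceq\nabla^2u\preceq r(D_-)$ as distributions. It is nonempty, convex, and compact for locally uniform convergence. For $u\in\mathcal K$, let $\nabla\varphi$ be the optimal map from the density proportional to $e^{-u}$ to $e^{-v}$. Fact (F3), applied to this map and its inverse, gives
$$r(D_+)-C=\big(r(D_+)D_+^{-1}\big)^{1/2}\preceq\nabla^2\varphi\preceq\big(r(D_-)D_-^{-1}\big)^{1/2}=r(D_-)-C.$$
So $\varphi+\frac12\langle x,Cx\rangle$, minus its affine part at $0$, lies in $\mathcal K$. This self-map of $\mathcal K$ is continuous by stability of optimal maps. It has a fixed point by the Schauder–Tychonoff theorem.

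Normalize and center the resulting density $e^{-u}$. Then $\nabla\varphi=\nabla u-Cx+b$ for a constant $b$, and taking means gives $b=0$. Thus $e^{-u}$ is admissible and $\mathsf F(e^{-u})=e^{-v}$. The function $\varphi$ is uniformly convex and solves $\det\nabla^2\varphi=e^{v(\nabla\varphi)-u}$, whose right side is locally Lipschitz. It is locally $C^{2,\alpha}$ by (F4). Since $u-\varphi$ is a polynomial, Schauder estimates show that $u$ is smooth.

**Part 2.** We use the variational principle of Santambrogio (2016), with an added quadratic term. For centered log-concave densities, put
$$\Phi_\mu(\rho)=\int\rho\log\rho+M(\rho,\mu)+\tfrac12\mathbb E_\rho\langle X,CX\rangle.$$
We first show that an admissible $\rho=e^{-u}$ with $\mathsf F(\rho)=\mu$ is the unique minimizer in this class.

Let $\nabla\chi$ be the optimal map from $\rho$ to a competitor $\tilde\rho$. Couple $\nabla\chi(X)$ with $\nabla u(X)-CX$, and use convexity of the quadratic term. This shows that the last two terms of $\Phi_\mu$ increase by at least $\mathbb E\langle\nabla\chi(X)-X,\nabla u(X)\rangle$. Both vectors are square integrable, so we may integrate by parts. With (F4) for the entropy term, we obtain
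$$\Phi_\mu(\tilde\rho)-\Phi_\mu(\rho)\ge\mathbb E\big[\operatorname{Tr}\nabla^2\chi-n-\log\det\nabla^2\chi\big]+\int\rho\,d(\Delta\chi)_{\rm sing}.$$
Both terms are nonnegative. If they vanish, then $\nabla\chi$ is a translation, and centering forces $\tilde\rho=\rho$.

Now approximate the last term of the chain by regular densities: convolve with a narrow Gaussian, multiply by a wide Gaussian, normalize and center. We proceed backward by induction. Suppose regular $\mu^j$ converge to $\mu=\rho_{k+1}$, and let $\rho^j$ be their preimages from part 1. By Lemma 4, the covariances of $\rho^j$ are bounded. Since $M\ge0$ for centered measures,
$$\int\rho^j\log\rho^j\le\Phi_{\mu^j}(\rho^j)\le\Phi_{\mu^j}(\rho_k)\longrightarrow\Phi_\mu(\rho_k).$$
By (F1), every subsequence of $\rho^j$ has a further subsequence converging in $W_2$ to a centered log-concave measure. Along it, $M$ is continuous and $\int\rho\log\rho$ is lower semicontinuous. So the limit has a density and minimizes $\Phi_\mu$. It must be $\rho_k$. $\square$

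### B.3 Proof of Lemma 6 (Consecutive Hessians)

Let $Y=\nabla u(X)$ and $Z=\nabla v(Y)$. Integration by parts gives $\mathbb E[YY^\top]=A$ and $\mathbb E[ZZ^\top]=A'$. Since $X=\nabla u^*(Y)$, it also gives $\mathbb E[ZX^\top]=\mathbb E[\nabla^2u^*(Y)]=B$. By (F2), $\operatorname{Cov}\rho\preceq B$ and $\operatorname{Cov}\rho'\preceq B'$. Hence
$$0\preceq\mathbb E[(Z-X)(Z-X)^\top]=A'-2B+\operatorname{Cov}\rho\preceq A'-B.$$

For (3)–(5), view $U$ and $V$ as functions of $x$. The change of variables formula is $\log\det U=v(\nabla u)-u$. Differentiating it once shows that
$$Lg:=\operatorname{Tr}(U^{-1}\nabla^2g)-\langle\nabla v(\nabla u),\nabla g\rangle=e^u\,\nabla\cdot(e^{-u}U^{-1}\nabla g).$$
Differentiating it twice gives
$$LU=Q-U+UVU,\qquad Q_{ij}=\operatorname{Tr}(U^{-1}\partial_iU\,U^{-1}\partial_jU). \tag{8}$$

We first justify integration by parts. Let $\chi_R=\chi(\cdot/R)$ be a standard smooth cutoff. The functions $L\chi_R$ are uniformly bounded for $R\ge1$, because $U^{-1}$ is bounded and $\nabla v(\nabla u)$ grows at most linearly. By (8),
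$$\mathbb E[\chi_R\operatorname{Tr}Q]=\mathbb E[(L\chi_R)\operatorname{Tr}U]+\mathbb E[\chi_R\operatorname{Tr}(U-UVU)]$$
is bounded in $R$. So $\mathbb E\|\nabla^3u\|^2<\infty$, and cutoffs can be removed in what follows.

At each point, take an orthonormal basis in which $U=\operatorname{diag}(\lambda_i)$, and let $c_{ijk}=\partial_{ijk}u/\sqrt{\lambda_i\lambda_j\lambda_k}$. In this basis, $(\partial_kf(U))_{ij}=f[\lambda_i,\lambda_j]\,\partial_{ijk}u$, where $f[s,t]$ is the divided difference. Multiply (8) by $U^{p-1}$, take the trace, and integrate by parts. This gives
$$\mathbb E\operatorname{Tr}(U^p-VU^{p+1})=\mathbb E\sum_{i,j,k}\kappa_p(\lambda_i,\lambda_j)\,c_{ijk}^2,\qquad\kappa_p(s,t)=\frac{s^p+t^p}2+st\,\frac{s^{p-1}-t^{p-1}}{s-t}.$$
On the other hand, (F2) applied to each entry of $U^{p/2}$ gives
$$\operatorname{Var}U^{p/2}\le\mathbb E\sum_{i,j,k}\omega_p(\lambda_i,\lambda_j)\,c_{ijk}^2,\qquad\omega_p(s,t)=st\Big(\frac{s^{p/2}-t^{p/2}}{s-t}\Big)^2.$$
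By the arithmetic–geometric mean inequality,
$$-\kappa_{-1}=\frac{s+t}{2st}\ge\frac4{(\sqrt s+\sqrt t)^2}=4\omega_{-1},\qquad\kappa_1=\frac{s+t}2\ge\frac{4st}{(\sqrt s+\sqrt t)^2}=4\omega_1,$$
and $\kappa_2=\frac12(s+t)^2\ge2st=2\omega_2$. These prove (3), (4) and (5). $\square$

### B.4 Proof of Lemma 7 (Dimension-free rate)

Choose coordinates in which $A'=B'=S\succeq I$. Let $S$ have eigenvalues $1+t_i$, so $G':=G(\rho')=2\sum t_i$. Expanding $\|V^{-1/2}-V^{1/2}U\|_{\rm HS}^2\ge0$ gives $\operatorname{Tr}V^{-1}\ge2\operatorname{Tr}U-\operatorname{Tr}(VU^2)$. Together with (4) and (3), this yields
$$\operatorname{Tr}B'\ge\operatorname{Tr}A+4\operatorname{Var}U^{1/2},\qquad\operatorname{Tr}A'\ge\operatorname{Tr}B+4\operatorname{Var}U^{-1/2}.$$
Let $f(t)=t^{1/2}-t^{-1/2}$ and $Z=f(U)$. Then $\mathbb E\|Z\|_{\rm HS}^2=\bar G(\rho)$ and $\operatorname{Var}Z\le2\operatorname{Var}U^{1/2}+2\operatorname{Var}U^{-1/2}$. Adding the two inequalities above,
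$$G'\ge\bar G(\rho)+2\operatorname{Var}Z=3\bar G(\rho)-2\|\mathbb EZ\|_{\rm HS}^2. \tag{9}$$

The function $f$ is operator monotone and operator concave, and $A,B\preceq S$ by Lemma 6. So $\mathbb EZ\preceq f(A)\preceq f(S)$ and $-\mathbb EZ=\mathbb Ef(U^{-1})\preceq f(B)\preceq f(S)$. For symmetric matrices,
$$-P\preceq W\preceq P\quad\Longrightarrow\quad\|W\|_{\rm HS}\le\|P\|_{\rm HS}, \tag{10}$$
because $\operatorname{Tr}[(P-W)(P+W)]\ge0$. Therefore
$$\|\mathbb EZ\|_{\rm HS}^2\le\sum_i\frac{t_i^2}{1+t_i}\le\min\Big\{\frac{G'}2,\frac{G'^2}4\Big\}.$$
Insert this in (9) and use $G\le\bar G$. $\square$

### B.5 Proof of Lemma 8 (Sharp rate)

Let $\psi(t)=t+2t^{-1/2}-3$ and $g(t)=t+t^{-1}-2$, so that $\Lambda=\mathbb E\operatorname{Tr}\psi(U)$ and $\bar G=\mathbb E\operatorname{Tr}g(U)$. With $t=z^2$ and $z>0$,
$$\psi=\frac{(z-1)^2\,z(z+2)}{z^2},\qquad g=\frac{(z-1)^2(z+1)^2}{z^2}.$$
Thus $0\le\psi\le g$, which is the first claim.

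In an eigenbasis of $U$, Jensen's inequality gives $(V^{-1/2})_{ii}\ge V_{ii}^{-1/2}$. The arithmetic–geometric mean inequality gives $2V_{ii}^{-1/2}+V_{ii}\lambda_i^3\ge3\lambda_i$. Hence
$$2\operatorname{Tr}V^{-1/2}\ge3\operatorname{Tr}U-\operatorname{Tr}(VU^3).$$
Combining this with (3) and (5),
$$\begin{aligned}\Lambda(\rho')&\ge\mathbb E\operatorname{Tr}(U^{-1}+3U-U^2-3I)+2\operatorname{Var}U+4\operatorname{Var}U^{-1/2}\\&=\mathbb E\operatorname{Tr}\tau(U)-2\|A-I\|_{\rm HS}^2-4\|\mathbb EU^{-1/2}-I\|_{\rm HS}^2,\end{aligned}$$
where we expanded both variances around $I$, and $\tau(t)=t^2-t+3-8t^{-1/2}+5t^{-1}$. Direct expansion shows
$$\tau-4\psi=\frac{(z-1)^4(z^2+4z+5)}{z^2}\ge0,\qquad\tau-2g=\frac{(z-1)^2(z^4+2z^3-2z+3)}{z^2}\ge0.$$
So $\mathbb E\operatorname{Tr}\tau(U)\ge\max\{4\Lambda(\rho),2\bar G(\rho)\}$.

It remains to bound the two error terms. Let $P=A+B-2I$. By assumption $0\preceq A-I\preceq P$ and $0\preceq B-I\preceq P$, and $\|P\|_{\rm HS}\le\operatorname{Tr}P=\bar G(\rho)$. The scalar inequalities $1-t\le2(t^{-1/2}-1)\le t^{-1}-1$ give
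$$-P\preceq2(\mathbb EU^{-1/2}-I)\preceq P.$$
By (10), the error terms total at most $3\bar G(\rho)^2$. $\square$

## Appendix C. A review of standard results

**(F1) Log-concave measures.** Each moment of a centered log-concave measure is bounded in terms of its second moment. Weak limits of log-concave measures are log-concave, and all moments converge. If the limit has a density, the densities converge at every interior point of its support (Cule and Samworth, 2010).

**(F2) Brascamp–Lieb inequality** (Brascamp and Lieb, 1976). If $\rho=e^{-u}$ with $u$ smooth and $\nabla^2u\succ0$, then for smooth $g\in L^2(\rho)$,
$$\operatorname{Var}_\rho g\le\mathbb E_\rho\langle\nabla g,(\nabla^2u)^{-1}\nabla g\rangle.$$

**(F3) Caffarelli's contraction theorem for commuting bounds** (Chewi and Pooladian, 2022, Theorem 5). Let $P_1,P_2\succ0$ commute, and suppose $\nabla^2u\preceq P_1$ and $\nabla^2v\succeq P_2$. Then the optimal map $\nabla\varphi$ from $e^{-u}$ to $e^{-v}$ satisfies $\nabla^2\varphi\preceq P_1^{1/2}P_2^{-1/2}$. The theorem is stated for $C^2$ potentials. It extends to those in Appendix B.2 by mollification and stability of optimal maps.

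**(F4) The Monge–Ampère equation.** If $\chi$ is convex and $\nabla\chi$ pushes a density $\rho$ to a density $\tilde\rho$, then $\rho=\tilde\rho(\nabla\chi)\det\nabla^2\chi$ holds $\rho$-almost everywhere, with the Alexandrov Hessian (McCann, 1997). A strictly convex Alexandrov solution of $\det\nabla^2\varphi=g$, with $g$ positive and locally $C^\alpha$ for some $0<\alpha<1$, is locally $C^{2,\alpha}$ (Caffarelli, 1990).
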